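# Near-Optimal Rate-Distortion-Memory Trade-offs in Gaussian Caching Networks with a Per-Demand Rate Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge caches can raise the quality of video sent over a rate-limited broadcast link. Hassanzadeh, Tulino, Llorca and Erkip asked for the smallest expected squared-error distortion $D^*$ of such a network, for independent Gaussian files and independent requests. The rate budget must be met for every demand vector, and the delivered qualities may depend on that vector. They gave achievable schemes. We prove converses that hold for all codes, and compare them with a scheme built from scalable coding and random uncoded caching.

When the receivers share a cache size and a demand distribution, the scheme attains $D^*$ once rate and memory are multiplied by absolute constants, for all popularities and variances. For $K$ receivers with arbitrary cache sizes and demand distributions, it attains $D^*$ with a factor $O(\log K)$ in rate and memory. It attains $(1+\epsilon)D^*$ with a factor $O(\log(1/\epsilon)+\log\log 4S)$, where $S$ is the optimal signal-to-distortion ratio. This last factor has no other dependence on the network. The constants are large and have not been optimized.

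**Index Terms:** Caching networks, coded multicast, scalable coding, lossy source coding, converse bounds.

## I. Introduction

Content stored at the receivers during quiet hours lets one coded transmission serve many requests at peak time [2], [3]. The theory of this effect usually fixes what each receiver must recover and minimizes the link rate. A streaming system faces the reverse problem: the rate is fixed, and the quality has to adjust.

Hassanzadeh et al. [1] formulated the reverse problem for Gaussian files, allowing unequal variances, unequal caches and receiver-dependent demands. They defined the optimal distortion-rate-memory function $D^*$ and proposed two schemes, LC-U and CC-CM. To evaluate CC-CM, they replaced the per-demand budget by an average one. They did not prove a lower bound on $D^*$.

Lower bounds for fixed qualities do not settle the question. A code may change each receiver's quality with the whole demand vector, and it need not use layers. Also, distortion is exponential in rate, so very unlikely demand vectors can dominate its expectation. Sec. IV-C shows that a model with fixed qualities and an average budget can be off by an unbounded factor in either direction.

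### A. Related Work

For lossless delivery with equal files and caches, the optimal rate is known within a factor of about two [5], improving on [4]. Order-optimality results also cover a common nonuniform popularity [6], [7], multi-level popularity [8], unequal caches [9] and unequal files [10]. Receiver-dependent demands have been treated for structured profiles [11], [12].

Among lossy formulations, [13] solves the single-receiver problem and some two-receiver cases, while [14], [15] minimize the worst-case rate for preset distortion targets. In [16], quality is adapted to the receivers' channels. To our knowledge, no earlier work approximates $D^*$ for an arbitrary number of receivers with heterogeneous files or demands.

We borrow several ideas. Storing ranges, and the split into coded and uncoded delivery, come from [1]. The coded transmissions are those of [3]. Expanding the entropy of a transmission along a growing set of caches is the method of [4], [5]. The telescoping sum in Lemma 4 is of the kind used in [8], and the random marking in Lemma 2 resembles contention resolution [20].

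### B. Contributions

All results assume independent Gaussian files and independent requests.

1. For arbitrary variances, caches and demand distributions, we determine $D^*$ up to a factor $O(\log K)$ in rate and memory. If a fixed factor $1+\epsilon$ in distortion is allowed, the loss is doubly logarithmic in the signal-to-distortion ratio (Theorem 2).
2. In the latter case, a design can be obtained from a few linear programs with $O(KN)$ variables, although the budget is imposed on all $N^K$ demand vectors (Corollary 1).
3. For symmetric receivers with arbitrary popularities and variances, which is the setting evaluated numerically in [1], we determine $D^*$ up to absolute constants in rate and memory (Theorem 3).

Our comparisons enlarge the memory as well as the rate, so they do not imply the fixed-memory lossless results above.

## II. System Model and Problem Statement

Rates are in nats per sample, logarithms are natural unless a base is shown, and $[N]=\{1,\dots,N\}$.

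### A. Source Model

The library consists of independent files $W_1,\dots,W_N$. File $n$ has $F$ i.i.d. samples distributed as $\mathcal N(0,\sigma_n^2)$, with $\sigma_n^2>0$. For $B\subseteq[N]$, write $W_B=(W_n)_{n\in B}$.

Gaussian sources are successively refinable [17]. That is, for any finite set of rates, file $n$ can be encoded into one stream whose prefix of rate $r$ gives distortion $\sigma_n^2e^{-2r}+o(1)$ for each $r$ in the set, as $F\to\infty$.

### B. Cache-Aided Content Distribution Model

Receiver $k\in[K]$ requests file $d_k=n$ with probability $q_{k,n}$, independently of the other receivers. A *pair* means an index $(k,n)$ with $q_{k,n}>0$. A code has three components.

- **Cache encoder:** Before the requests are known, receiver $k$ stores a function $Z_k$ of the library that takes at most $e^{FM_k}$ values.
- **Multicast encoder:** Given $\mathbf d=(d_1,\dots,d_K)$, the sender broadcasts a function $Y_{\mathbf d}$ of the library.
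- **Decoders:** Receiver $k$ estimates $W_{d_k}$ from $(\mathbf d,Y_{\mathbf d},Z_k)$, with mean squared error $D_k(\mathbf d)$ per sample.

**Definition 1** ([1]). For $R>0$ and $\mathbf M=(M_1,\dots,M_K)$, let $D^*(R,\mathbf M)$ be the infimum of the limiting value of $\mathbb E\big[\frac1K\sum_kD_k(\mathbf d)\big]$ over sequences of codes in which, for every $\mathbf d$, the expected length of $Y_{\mathbf d}$ is at most $FR+o(F)$.

We write $\bar\sigma^2=\frac1K\sum_{k,n}q_{k,n}\sigma_n^2$ and $S=\bar\sigma^2/D^*(R,\mathbf M)$.

### C. Qualities and Exponents

All entropies and mutual informations are divided by $F$. The converses use only $H(Z_k)\le M_k$ and $H(Y_{\mathbf d})\le R$. The constants in the theorems leave room to apply them with $1.01R$, which absorbs the $o(F)$ term. The converses also allow common randomness independent of the library and the requests. In that case, all information quantities are conditioned on it.

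We may take the decoders to be conditional expectations. Define the *quality* $r_k(\mathbf d)\ge0$ by $D_k(\mathbf d)=\sigma_{d_k}^2e^{-2r_k(\mathbf d)}$. The *exponent* of a function $f(\mathbf d)\ge 0$ at a pair is

$$\rho_{k,n}(f)=-\tfrac12\log\mathbb E\big[e^{-2f(\mathbf d)}\mid d_k=n\big].$$

With $\rho_{k,n}=\rho_{k,n}(r_k)$, the expected distortion of the code equals

$$\frac1K\sum_{k,n}q_{k,n}\sigma_n^2e^{-2\rho_{k,n}}.\tag{1}$$

Suppose that each file $n\in B$ is requested by a receiver $k(n)\in A$, and that $U\cap B=\emptyset$. Independence of the files and the rate-distortion bound give $I(W_B;Y_{\mathbf d},Z_A\mid W_U)\ge\sum_{n\in B}r_{k(n)}(\mathbf d)$. Therefore

$$I(Y_{\mathbf d};W_B\mid Z_A,W_U)\ge\sum_{n\in B}r_{k(n)}(\mathbf d)-I(W_B;Z_A\mid W_U).\tag{2}$$

## III. Adaptive Random Fractional (A-RF) Scheme

### A. Scheme Description

Each file is encoded into a successively refinable stream. An A-RF *design* specifies two phases.

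**(i) Caching phase.** Receiver $k$ stores the prefix of rate $m_{k,n}$ of file $n$. There are also finitely many *pools*. Pool $j$ has a set of members $\mathcal K_j\subseteq[K]$, storing ranges $\Omega_{j,n}\ge0$ and a probability $p_j\in(0,1]$. Each member stores each bit of the rate-$\Omega_{j,n}$ prefix of file $n$ independently with probability $p_j$. The memory constraint is

$$\sum_nm_{k,n}+\sum_{j:\,k\in\mathcal K_j}p_j\sum_n\Omega_{j,n}\le M_k.\tag{3}$$

**(ii) Delivery phase.** For each $\mathbf d$, the sender chooses an uncoded prefix rate $u_n(\mathbf d)\ge0$ for each file and a coded volume $c_j(\mathbf d)\ge0$ for each pool, subject to

$$\sum_nu_n(\mathbf d)+\sum_j\frac{1-p_j}{p_j}\,c_j(\mathbf d)\le R.\tag{4}$$

Receiver $k$ recovers the prefix of its file of rate

$$b_k(\mathbf d)=\max\Big\{m_{k,d_k},\ u_{d_k}(\mathbf d),\ \max_{j:\,k\in\mathcal K_j}\min\{c_j(\mathbf d),\Omega_{j,d_k}\}\Big\}.$$

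Let $D_{\rm ARF}(R,\mathbf M)$ be the infimum of $\mathbb E\big[\frac1K\sum_k\sigma_{d_k}^2e^{-2b_k(\mathbf d)}\big]$ subject to (3) and (4).

**Remark 1.** Designs can be *superposed* by keeping all their pools and taking the largest $m_{k,n}$ and $u_n$. Rates and memories at most add, and each pair gets at least the best of its exponents.

### B. Achievable Distortion

**Theorem 1.** *For every network, $D^*(R,\mathbf M)\le D_{\rm ARF}(R,\mathbf M)$.*

*Proof.* Use the delivery of [3] in each pool. For every nonempty $A\subseteq\mathcal K_j$, send the XOR over $k\in A$ of the bits wanted by $k$ and stored by exactly the members in $A\setminus\{k\}$, padded with zeros. By the law of large numbers, its rate is at most

$$c_jp_j^{|A|-1}(1-p_j)^{|\mathcal K_j|-|A|+1}+o(1).$$

These rates sum to at most $c_j(1-p_j)/p_j+o(1)$. There are finitely many demands, so one realization of the caches works for all of them. Scaling all rates by a factor just below one absorbs the $o(1)$ terms. ∎

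## IV. Rate-Distortion-Memory Trade-off

### A. Arbitrary Receivers

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every network of Sec. II.*

*(a) With $L=\log_2(4K)$,*

$$D_{\rm ARF}(CLR,\,CL\mathbf M)\le D^*(R,\mathbf M).$$

*(b) For $0<\epsilon\le1$ and $L=\log_2\big(\frac5\epsilon\log\frac{2S}\epsilon\big)$,*

$$D_{\rm ARF}(CLR,\,CL\mathbf M)\le(1+\epsilon)D^*(R,\mathbf M).$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $0<\epsilon\le1$. Let a target $D$ with $D^*(R,\mathbf M)\le D\le\bar\sigma^2$ be given, and put $L'=\log\log(4\bar\sigma^2/D)$. An A-RF design with distortion at most $(1+\epsilon)D$, budget $C_\epsilon L'R$ and memories $C_\epsilon L'\mathbf M$ can be found by solving and rounding at most $C_\epsilon L'$ linear programs, each with $O(KN)$ variables and constraints. The constant $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* See Appendix D. ∎

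### B. Symmetry Across Receivers

**Theorem 3.** *Suppose that $M_k=M$ and $q_{k,n}=q_n$ for all $k$. Then, for all $K$, $N$, popularities and variances,*

$$D_{\rm ARF}(450R,\,128\mathbf M)\le D^*(R,\mathbf M)\le D_{\rm ARF}(R,\mathbf M).$$

*Proof.* See Appendix C. ∎

**Corollary 2.** *Suppose that the receivers form $G$ types, with a common cache size and demand distribution within each type. Then $D_{\rm ARF}(450GR,128\mathbf M)\le D^*(R,\mathbf M)$.*

*Proof.* Restrict a code to one type, treating the other receivers' requests as common randomness. This preserves the expected distortion of each receiver of that type. Apply Appendix C to each type and superpose the $G$ designs. ∎

### C. Discussion

Two networks without caches show why the budget and the adaptivity must be treated directly.

*An average budget can be too optimistic.* Let each receiver request its own unit-variance file with probability $1/K$, and otherwise a file of negligible variance. Under an average budget, every active receiver can get rate $R$, so $KD\approx e^{-2R}$. Now take $R\ge2$ and $m=\lceil\sqrt R\rceil\le K$. Exactly $m$ receivers are active with probability at least $m^{-m}/e$. Under the per-demand budget, one of them has quality at most $R/m$. Hence $KD^*\ge e^{-O(\sqrt R\log R)}$.

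*Fixed qualities can be too pessimistic.* Let $N=K$, with unit variances and uniform demands, and let $R\to0$. A receiver is the only requester of its file with probability at least $1/e$. Qualities that depend only on $(k,d_k)$ therefore give $D\ge1-2eR/K$, even under an average budget. Spending the whole budget on the most requested file gives $D=1-\Theta\big(\frac{R\log K}{K\log\log K}\big)$.

The proof of Theorem 2 accounts for both effects. At a high quality level $\omega$, it treats the per-demand budget as an average budget with the request probabilities multiplied by $e^{\Theta(\omega^2/R)}$. At a low level, it lets the uncoded rate of a file depend on who requests it.

## V. Conclusion

For independent Gaussian files and independent requests, scalable coding with random uncoded caching is close to optimal under a per-demand rate budget. The loss in rate and memory is bounded for symmetric receivers. For arbitrary receivers it is at most logarithmic in $K$, or doubly logarithmic in the signal-to-distortion ratio if a fixed relative increase in distortion is accepted. We have not determined whether the factor $L$ in Theorem 2 is necessary.

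## Appendix A: Amplifying Exponents

Multiplying all rates by a constant does not multiply an exponent, because it leaves the probability of receiving nothing unchanged. The next lemma uses independence of the requests to overcome this.

We need Finner's inequality [18]. Suppose that $g_A\ge0$ depends only on the coordinates in $A$ of an independent random vector, and that weights $w_A\ge0$ satisfy $\sum_{A\ni i}w_A\le1$ for each coordinate $i$. Then $\mathbb E\prod_Ag_A^{w_A}\le\prod_A(\mathbb Eg_A)^{w_A}$.

**Lemma 1.** *Let $0<\theta\le1$. Form $\mathbf d'$ from $\mathbf d$ by independently keeping each request with probability $\theta$ and otherwise redrawing it. For $f\ge0$, put $\tilde f(\mathbf d)=\theta^{-2}\,\mathbb E[f(\mathbf d')\mid\mathbf d]$. Then $\rho_{k,n}(\tilde f)\ge\rho_{k,n}(f)/\theta$ for every pair.*

*Proof.* Condition on $d_k=n$. For $A\subseteq[K]\setminus\{k\}$, let $\pi_A$ be the probability that $A$ is the set of other receivers whose requests are kept. Put $f_A=\mathbb E[f\mid d_k=n,\mathbf d_A]$.

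Retaining only the outcomes in which request $k$ is kept gives $\tilde f\ge\sum_Aw_Af_A$, where $w_A=\pi_A/\theta$. These weights sum to $1/\theta$, and $\sum_{A\ni i}w_A=1$ for each $i\ne k$. By the inequalities of Finner and Jensen,

$$\mathbb Ee^{-2\tilde f}\le\prod_A\big(\mathbb Ee^{-2f_A}\big)^{w_A}\le e^{-2\rho_{k,n}(f)/\theta}.\qquad∎$$

The map $f\mapsto\tilde f$ is linear. If a delivery rule satisfies (4) for every demand, its image satisfies (4) with budget $R/\theta^2$.

## Appendix B: Proof of Theorem 2

Fix a code. Let $\mathcal T=\{2^{\lfloor\log_2M_k\rfloor}:M_k>0\}$. For an array $y$, write $y_k=\sum_ny_{k,n}$ and $|y|=\sum_ky_k$. Put $i_{k,n}=I(W_n;Z_k)$. Then

$$\sum_ni_{k,n}\le M_k,\qquad r_k(\mathbf d)\le i_{k,d_k}+R.\tag{5}$$

### A. A Converse for Randomly Marked Receivers

Let each receiver draw a request and a binary mark, with any joint distribution, independently of the other receivers. A marked receiver is *isolated* if no other marked receiver requests the same file.

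**Lemma 2.** *Let $w,\eta>0$ and $y,\lambda\ge0$ satisfy*

$$y_{k,n}\le\lambda_k,\qquad\sum_{k:\,M_k\ge\tau}y_{k,n}\le\frac w\tau\quad(n\in[N],\ \tau\in\mathcal T).\tag{6}$$

*If $\Pr(k\text{ is marked},\,d_k=n)\le\eta y_{k,n}$ for all $k,n$, then*

$$\mathbb E\sum_{k\text{ isolated}}r_k(\mathbf d)\le R+\eta\sum_k\lambda_kM_k+4\eta^2w|y|.$$

*Proof.* Class $\tau\in\mathcal T$ consists of the receivers with $\tau\le M_k<2\tau$. Receivers without memory form class $0$. For each class $\tau$, define:

- $A_\tau$, the marked receivers in classes up to and including $\tau$;
- $U_\tau$, the files requested by marked receivers in classes below $\tau$;
- $B_\tau$, the files requested by isolated receivers in class $\tau$.

The set $B_\tau$ is disjoint from $U_\tau$ and is contained in every later $U_{\tau'}$. The chain rule gives $R\ge\sum_\tau I(Y_{\mathbf d};W_{B_\tau}\mid Z_{A_\tau},W_{U_\tau})$. By (2), for every realization of the requests and marks,

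$$\sum_{k\text{ isolated}}r_k(\mathbf d)\le R+\sum_\tau I(W_{B_\tau};Z_{A_\tau}\mid W_{U_\tau}).\tag{7}$$

The term of class $0$ vanishes. Fix $\tau\in\mathcal T$ and define

$$\alpha_n(A)=I(W_n;Z_A\mid W_{U_\tau},W_{[n-1]}).$$

This is nondecreasing in $A$, and $\sum_n\alpha_n(A)=H(Z_A\mid W_{U_\tau})$. Hence

$$\sum_n\alpha_n(A)\le\sum_{k\in A}M_k,\qquad\sum_n\big[\alpha_n(A\cup\{k\})-\alpha_n(A)\big]\le M_k.\tag{8}$$

Since the files are independent, the $\tau$ term of (7) is at most $\sum_{n\in B_\tau}\alpha_n(A_\tau)$.

For $k$ in class $\tau$, neither $U_\tau$ nor $A_\tau\cup\{k\}$ depends on the request or mark of $k$. The expectation of the $\tau$ term is therefore at most

$$\eta\sum_{k\text{ in class }\tau}\sum_ny_{k,n}\,\mathbb E\,\alpha_n(A_\tau\cup\{k\}).$$

By (6) and (8), this is at most

$$\eta\sum_{k\text{ in class }\tau}\lambda_kM_k+\frac{\eta^2w}\tau\sum_{k:\,M_k<2\tau}y_kM_k.$$

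Sum over $\tau$ and use $\sum_{\tau>M_k/2}M_k/\tau\le4$. ∎

### B. One Quality Level

**Lemma 3.** *Let $0<\omega\le2R$, and let $\mathcal E$ be the set of pairs with $\rho_{k,n}\ge\omega$ and $i_{k,n}<R$. Some A-RF design with budget $O(R)$ and memories $O(M_k)$ gives exponent at least $2\omega$ to every pair in $\mathcal E$. The implied constants are absolute.*

*Proof.* We use a covering linear program with a parameter $w\in[\omega/13,\omega]$. Besides $a,z\ge0$, it has *uncoded variables*, which linearly determine a coverage $e_{k,n}\ge0$ and a cost $\kappa\ge0$. These variables and $w$ are specified in the two cases below. The program is

$$\begin{aligned}V=\min\quad&\kappa+w^2\sum_{n}\sum_{\tau\in\mathcal T}z_{n,\tau}/\tau\\ \text{s.t.}\quad&a_{k,n}+\sum_{\tau\le M_k}z_{n,\tau}+e_{k,n}\ge1,&&(k,n)\in\mathcal E,\\&w\sum_na_{k,n}\le8M_k,&&k\in[K].\end{aligned}\tag{9}$$

In both cases the uncoded variables alone can satisfy the covering constraints, so the program is feasible. We will show that $V\le144R$.

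**Duality.** Give the covering constraints multipliers $wy_{k,n}$, with $y=0$ outside $\mathcal E$, and give the memory constraints multipliers $\lambda_k$. Linear programming duality yields $y,\lambda\ge0$ that satisfy (6) and

$$V=w|y|-8\sum_k\lambda_kM_k-\Psi(y).$$

Here $\Psi(y)$ is the supremum of $w\sum y_{k,n}e_{k,n}-\kappa$ over the uncoded variables. Since $V\ge0$ and $\Psi(y)\ge0$,

$$V\le w|y|,\qquad\Psi(y)\le w|y|,\qquad\sum_k\lambda_kM_k\le w|y|/8.\tag{10}$$

Set $\eta=1/36$. For any marking allowed by Lemma 2,

$$\mathbb E\sum_{k\text{ isolated}}r_k\le R+\tfrac{17}{72}\eta w|y|.\tag{11}$$

**Rounding.** Suppose that $V\le144R$, and take an optimal solution. For every pair in $\mathcal E$, one of the three covering terms is at least $1/3$.

Receiver $k$ has at most $24M_k/w$ pairs with $a_{k,n}\ge1/3$. It stores a prefix of rate $2\omega$ for each, using memory $O(M_k)$.

Let $\tau_n$ be the least $\tau$ with $\sum_{\tau'\le\tau}z_{n,\tau'}\ge1/3$, or $\infty$ if there is none. Then $w^2\sum_n1/\tau_n\le3V$. For each $\tau$, put the $N_\tau$ files with $\tau_n=\tau$ into a pool with members $\{k:M_k\ge\tau\}$. Give it storing range and volume $2\omega$, and probability $\min\{1,\tau/(2\omega N_\tau)\}$.

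These pools use memory at most $\sum_{\tau\le M_k}\tau\le2M_k$ and rate at most $4\omega^2\sum_n1/\tau_n=O(R)$. They deliver rate $2\omega$ to every pair whose second covering term is at least $1/3$.

It remains to bound $V$ and to serve the pairs with $e_{k,n}\ge1/3$.

**Case 1: $\omega>6$.** Put $w=\omega/2$ and $\Gamma=\exp(w^2/(32R))$. The uncoded variables are $\varphi_n,\psi_k,\chi_{k,n}\ge0$, with

$$e_{k,n}=\varphi_n+\psi_k+\chi_{k,n},\qquad\kappa=w\Big(\sum_n\varphi_n+\sum_k\psi_k+\Gamma\sum_{k,n}q_{k,n}\chi_{k,n}\Big).$$

Finiteness of $\Psi(y)$ means that

$$\sum_ky_{k,n}\le1,\qquad y_k\le1,\qquad y_{k,n}\le\Gamma q_{k,n}.\tag{12}$$

Suppose that $V>144R$. Scale $(y,\lambda)$ down until $w|y|=144R$. This preserves (6), (12) and the last inequality of (10), so (11) still applies.

We construct a marking with $\Pr(k\text{ is marked},\,d_k=n)=\eta y_{k,n}$. If $\eta\Gamma\le1$, draw requests from $q$ and mark with probability $\eta y_{k,n}/q_{k,n}$.

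If $\eta\Gamma>1$, let receiver $k$ be marked with request $n$ with probability $\eta y_{k,n}$. With the remaining probability it is unmarked and draws from $q_k$. Its request then has distribution

$$Q_{k,n}=\eta y_{k,n}+(1-\eta y_k)q_{k,n}.$$

The function $t\log t-t+1$ is at most $(t-1)\log t$ for $t\ge1$, and at most $1-t$ for $t\le1$. Since $\Gamma>36$, the relative entropies satisfy

$$\sum_k\mathrm{KL}(Q_k\|q_k)\le\eta|y|\big(\log(1+\eta\Gamma)+1\big)\le2\eta|y|\log\Gamma=w/4.$$

The same bound holds trivially for the first construction.

Fix a pair in $\mathcal E$. Under $q$, Markov's inequality gives $\Pr(r_k<w\mid d_k=n)\le e^{-2w}$. Apply the standard inequality

$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2$$

to the requests of the other receivers. Given that $k$ is marked and requests $n$, the event $r_k<w$ has probability at most $(w/4+\log2)/(2w)<1/4$. By (12), receiver $k$ fails to be isolated with conditional probability at most $\eta$.

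The left side of (11) is thus at least $(3/4-\eta)\eta w|y|=\frac{52}{72}\eta w|y|$. As $\eta w|y|=4R$, we obtain $R\ge\frac{35}{18}R$, a contradiction. Hence $V\le144R$.

To serve the remaining pairs, put $s=1296R/w$. If $e_{k,n}\ge1/3$, one of $\varphi_n,\psi_k,\chi_{k,n}$ is at least $1/9$. The files with $\varphi_n\ge1/9$ and the receivers with $\psi_k\ge1/9$ number at most $s$ in total. Always send these files, and the requests of these receivers, uncoded at rate $3\omega$.

Let $X$ count the receivers with $\chi_{k,d_k}\ge1/9$. It is a sum of independent indicators with mean at most $s/\Gamma$. Send their requests uncoded at rate $3\omega$ whenever $X\le3s+1$. Given any one receiver's request, the Chernoff bound shows that this fails with probability at most

$$\Big(\frac e{3\Gamma}\Big)^{3s}\le\Gamma^{-3s}\le e^{-60\omega}.$$

Since $e^{-6\omega}+e^{-60\omega}\le e^{-4\omega}$, the exponents are at least $2\omega$. The uncoded rate is always at most $3\omega(4s+1)=O(R)$.

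**Case 2: $\omega\le6$.** Put

$$w=\frac{1-e^{-2\omega}}2,\qquad\beta=\min\{1/2,2R\},\qquad v_k=\min\{r_k,\beta\}.$$

For pairs in $\mathcal E$, (5) gives $r_k\le2R$, so $1-e^{-2r_k}\le2v_k$. It follows that

$$\mathbb E[v_k\mid d_k=n]\ge w.\tag{13}$$

The uncoded variables are functions $u_n(\mathbf d)\in[0,\beta]$ that depend only on the set $\{k:d_k=n\}$ and are nondecreasing in that set. They form a polytope. Put

$$e_{k,n}=\frac3w\,\mathbb E[u_n\mid d_k=n],\qquad\kappa=\mathbb E\sum_nu_n.$$

With $\xi_n(\mathbf d)=\sum_{k:\,d_k=n}y_{k,n}/q_{k,n}$, the supremum defining $\Psi$ is attained at $u_n=\beta\mathbf 1\{3\xi_n>1\}$. Thus $\Psi(y)=\beta\,\mathbb E\sum_n(3\xi_n-1)^+$.

When $\xi_n>1$, we have $\beta\xi_n\le\beta(3\xi_n-1)/2$. By (13) and (10),

$$\mathbb E\sum_kv_k\frac{y_{k,d_k}}{q_{k,d_k}}\mathbf 1\{\xi_{d_k}\le1\}\ge w|y|-\frac{\Psi(y)}2\ge\frac{w|y|}2.$$

Draw requests from $q$, and mark with probability $\min\{1,\eta y_{k,n}/q_{k,n}\}$. Given a demand with $\xi_{d_k}\le1$, receiver $k$ is isolated with probability at least $(1-\eta)\eta y_{k,d_k}/q_{k,d_k}$. The left side of (11) is therefore at least $\frac{35}{72}\eta w|y|$. This gives $V\le w|y|\le144R$.

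We now turn the optimal $u$ into a rule that meets a per-demand budget. The indicators $\mathbf 1\{d_k=n\}$ of independent requests are negatively associated [19]: nondecreasing functions of disjoint sets of them have nonpositive covariance. This remains true when one request is fixed. With $u_{-n}=\sum_{n'\ne n}u_{n'}$,

$$\mathbb E[u_nu_{-n}\mid d_k=n]\le\mathbb E[u_n\mid d_k=n]\;\mathbb E[u_{-n}\mid d_k=n].$$

The last factor is at most $\kappa\le144R$, since moving a request to file $n$ cannot increase $u_{-n}$.

Let $u'_n=u_n\mathbf 1\{\sum_{n'}u_{n'}\le290R\}$. Since $u_n\le2R$, a nonzero $u_n$ is removed only if $u_{-n}>288R$. By the last display, this removes at most half of $\mathbb E[u_n\mid d_k=n]$. Every pair with $e_{k,n}\ge1/3$ therefore has $\mathbb E[u'_n\mid d_k=n]\ge w/18$.

As $e^{-2u}\le1-u$ on $[0,1/2]$, we get $\rho_{k,n}(u'_n)\ge w/36$. Lemma 1 with $\theta=1/936$ raises this to $26w\ge2\omega$, with budget $O(R)$. ∎

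### C. Combining the Levels

By (5), a pair with $i_{k,n}\ge R$ has $\rho_{k,n}\le2i_{k,n}$. Storing a prefix of rate $\rho_{k,n}$ for each such pair uses memory at most $2M_k$. Every other pair has $\rho_{k,n}\le2R$.

For (a), send each requested file uncoded at rate $R/K$. Superpose the designs of Lemma 3 for $\omega=2^jR/K$, $0\le j\le\lceil\log_2K\rceil$. There are at most $L$ of them, and every pair gets exponent at least $\rho_{k,n}$. By (1), the distortion is at most that of the code.

For (b), put $\rho_{\max}=\frac12\log(2S/\epsilon)$. Use the levels $\omega=2^j\epsilon/5$, $j\ge0$, that do not exceed $\min\{\rho_{\max},2R\}$. There are at most $L$ of them. Every pair with $\rho_{k,n}\ge\epsilon/5$ gets exponent at least $\min\{\rho_{k,n},\rho_{\max}\}$. If the code has distortion $D$, the design has distortion at most

$$e^{2\epsilon/5}D+\bar\sigma^2e^{-2\rho_{\max}}\le(1+\epsilon/2)D+\epsilon D^*/2.$$

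In both parts, let the distortion of the code tend to $D^*$. ∎

## Appendix C: Proof of Theorem 3

Fix a code. Absorb the files with $q_n=0$ into the common randomness, and use common randomness to relabel the receivers by a uniform permutation. The expected distortion does not change.

Now $H(Z_A\mid W_U)$ depends on $A$ only through $|A|$. All requesters of file $n$ have the same quality $r_n(\mathbf d)$, which is symmetric in the entries of $\mathbf d$. Thus $\rho_{k,n}=\rho_n$ for all $k$. We construct a design that gives every file $n$ exponent at least $\rho_n$.

Write $\mathbb E_n$ for expectation given $d_1=n$. Put $\omega_n=\rho_n/4$ and $\omega(B)=\sum_{n\in B}\omega_n$. The index $J$ runs over $1,2,4,\dots,J^*$, where $J^*$ is the least power of two that is at least $K$.

### A. One Partition of the Library for All Demands

**Lemma 4.** *The library has a partition into sets $\mathcal N_0$ and $\mathcal N_J$ such that*

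$$\frac{\omega(\mathcal N_0)}2+\sum_{J<J^*}\frac{\omega(\mathcal N_J)}{4J}\le M.\tag{14}$$

*Moreover, for every $\mathbf d$ and all sets $B_J\subseteq\mathcal N_J$ of requested files with $|B_J|\le J$,*

$$\sum_J\sum_{n\in B_J}\big(r_n(\mathbf d)-\omega_n\big)\le R.\tag{15}$$

*Proof.* Let $h_j(U)=H(Z_A\mid W_U)$ for $|A|=\min\{j,K\}$. Subadditivity gives $h_{2j}\le2h_j$. Put $U_{1/2}=\emptyset$, and successively choose $U_J$ to minimize $h_{2J}(U)+\omega(U)$ over $U\supseteq U_{J/2}$.

Comparing $U_J$ with $U_{J/2}$ gives

$$\frac{\omega(U_J\setminus U_{J/2})}{2J}\le\frac{h_J(U_{J/2})}J-\frac{h_{2J}(U_J)}{2J}.$$

The right sides sum to at most $h_1(\emptyset)\le M$. Set $U_{2J^*}=[N]$, $\mathcal N_0=U_1$ and $\mathcal N_J=U_{2J}\setminus U_J$. This proves (14).

Comparing $U_J$ with $U_J\cup B$ gives

$$I(W_B;Z_A\mid W_{U_J})\le\omega(B)\quad\text{whenever }|A|\le2J.\tag{16}$$

Choose one requester for each file in the sets $B_J$. Let $A_J$ consist of those chosen for $B_1,B_2,B_4,\dots,B_J$, so that $|A_J|<2J$. Since $B_J\subseteq U_{2J}\setminus U_J$, the chain rule gives

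$$R\ge\sum_JI(Y_{\mathbf d};W_{B_J}\mid Z_{A_J},W_{U_J}).$$

Now (15) follows from (2) and (16). ∎

### B. Caching Phase

Every receiver stores the rate-$\rho_n$ prefix of each $n\in\mathcal N_0$. For $J<J^*$, form a pool containing all receivers, with probability $1/J$ and storing range $8\rho_n$ for each $n\in\mathcal N_J$. By (14), the memory used is at most $128M$. A volume $c$ in pool $J$ costs rate at most $Jc$.

### C. Delivery Phase

For requested files, put $v_n=(r_n-\omega_n)^+$. Then $\mathbb E_ne^{-2v_n}\le e^{-3\rho_n/2}$.

Let $B_J(\mathbf d)$ consist of the $J$ requested files in $\mathcal N_J$ with the largest $v_n$, or all of them if there are fewer. Break ties by file index. Put $u_n=v_n$ on these sets and $u_n=0$ elsewhere. Let $c_J$ be the largest $v_n$ among the remaining requested files in $\mathcal N_J$, or zero if there are none. In particular, $c_{J^*}=0$.

Applying (15) to the selected files with $v_n>0$ gives, for every demand,

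$$\sum_nu_n\le R,\qquad\sum_JJc_J\le R.\tag{17}$$

For $n\in\mathcal N_J$, put $\bar c_n=\mathbb E_nc_J$. Call $n$ *exceptional* if $\rho_n<1$ and $\bar c_n>\rho_n/4$.

**Files that are not exceptional.** For $n\in\mathcal N_J$, let $f_n=u_n+\min\{c_J,\rho_n\}$. When $n$ is requested, either $f_n\ge v_n$ or $f_n=\rho_n<v_n\le c_J$. Hence

$$\mathbb E_ne^{-2f_n}\le e^{-3\rho_n/2}+e^{-2\rho_n}\min\{1,2\bar c_n\}.$$

The quantity $e^{\rho}-e^{\rho/2}$ is always at least $\rho/2$, and it exceeds one when $\rho\ge1$. For a file that is not exceptional, the right side above is therefore at most $e^{-\rho_n}$. So $f_n$ has exponent at least $\rho_n/2$.

By Lemma 1 with $\theta=1/2$, the function $\tilde f_n$ has exponent at least $\rho_n$. Also,

$$\tilde f_n\le\tilde u_n+\min\{\tilde c_J,4\rho_n\}\le\max\big\{2\tilde u_n,\ \min\{2\tilde c_J,8\rho_n\}\big\}.$$

Uncoded rates $2\tilde u_n$ and coded volumes $2\tilde c_J$ thus serve these files. By (17), they cost at most $16R$ for every demand.

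**Exceptional files.** In each $\mathcal N_J$, select the $J$ requested exceptional files with the largest $\rho_n$, or all of them if there are fewer. Let $\Phi(\mathbf d)$ be the sum of $\rho_n$ over all selected files.

Send each selected file uncoded at rate $2\rho_n$. Give pool $J$ a volume equal to twice the largest $\rho_n$ of an unselected, requested, exceptional file in $\mathcal N_J$. This delivers rate $2\rho_n$ for every requested exceptional file, at cost at most $4\Phi$.

To bound $\mathbb E\Phi$, let $x_n$ be the probability that $n$ is selected. Then $x_n\le Kq_n$ and $\sum_{n\in\mathcal N_J}x_n\le J$. Define

$$X_J=\sum_{k:\,d_k\in\mathcal N_J}\frac{x_{d_k}}{Kq_{d_k}}.$$

This is a sum of independent variables in $[0,1]$, so its mean and variance are at most $J$. Consequently,

$$\mathbb E\max_J\frac{X_J}J\le1+\Big(\sum_J\frac1J\Big)^{1/2}\le1+\sqrt2.$$

Using the definition of an exceptional file, symmetry and (17),

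$$\mathbb E\Phi=\sum_nx_n\rho_n\le4\sum_nx_n\bar c_n=4\,\mathbb E\sum_Jc_JX_J\le4(1+\sqrt2)R<10R.$$

The value $\Phi$ is nondecreasing in the set of requested files. Adding an exceptional file $n$ raises it by at most $\rho_n\le4\bar c_n\le4R$. Markov's inequality, applied to the other $K-1$ requests, gives $\Pr(\Phi>104R\mid d_1=n)\le1/10$.

Carry out this delivery only when $\Phi\le104R$. It then costs at most $416R$. For $\rho_n<1$,

$$\tfrac1{10}+\tfrac9{10}e^{-4\rho_n}\le e^{-2\rho_n},$$

because $9t^2-10t+1\le0$ on $[1/9,1]$. Each exceptional file therefore gets exponent at least $\rho_n$.

Taking the coordinatewise maximum of the two delivery rules costs at most $432R$. By (1), the design has distortion at most that of the code. Together with Theorem 1, this proves Theorem 3. ∎

## Appendix D: Proof of Corollary 1

Choose $\delta\in(0,1/2)$, depending only on $\epsilon$, so that $\delta+e^{2\delta}/(1-\delta)\le1+\epsilon$. Put $\omega_0=0$ and $\omega_\ell=2^{\ell-1}\delta$ for $1\le\ell\le\ell^*$, where $\ell^*$ is least with $\bar\sigma^2e^{-4\omega_{\ell^*}}\le\delta D$. Then $\ell^*=O_\epsilon(L')$.

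At level $\omega=\omega_\ell$, use program (9) with $w=\omega/2$ and the uncoded variables of Case 1. For every code, the set $\{(k,n):\rho_{k,n}\ge\omega\}$ can be covered at cost $O_\epsilon(R)$, with the following adjustments.

- If $\omega>2R$, keep only the variables $a$. By (5), each pair in the set has $i_{k,n}\ge w$, so $a_{k,n}=1$ on the set is feasible.
- If $6<\omega\le2R$, Case 1 applies unchanged, since it did not use $i_{k,n}<R$.
- If $\omega\le\min\{6,2R\}$, put $\Gamma=1$ and $\gamma=1-e^{-\omega}$, and replace the constant $8$ in (9) by $4/\gamma$. Each pair in the set has $\Pr(r_k\ge w\mid d_k=n)\ge\gamma$. The argument of Case 1, with $\eta=\gamma/20$ and requests drawn from $q$, gives $R\ge\eta w|y|(\gamma-5\eta-\gamma/4)$. Hence $V\le40R/\gamma^2$.

Now impose the covering constraint on all pairs, with its right side replaced by a variable $t_{k,n}\in[0,1]$. Constrain the cost by the bound just obtained, and minimize

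$$\Delta_\ell=\frac1K\sum_{k,n}q_{k,n}\sigma_n^2(1-t_{k,n}).$$

This program has $O(KN)$ variables and constraints and does not refer to a code. For every code, $t_{k,n}=\mathbf 1\{\rho_{k,n}\ge\omega_\ell\}$ is feasible.

Multiply an optimal solution by $1/\delta$. It then covers all pairs with $t_{k,n}\ge\delta$, and the other pairs have total weight $\frac1K\sum q_{k,n}\sigma_n^2$ at most $\Delta_\ell/(1-\delta)$.

Round as in Lemma 3, enlarging $s$ in proportion to the cost bound. When $\omega\le6$, use Markov's inequality in place of the Chernoff bound, with the cap $X\le1+s/(e^{-4\omega}-e^{-6\omega})$. The covered pairs get exponent at least $2\omega_\ell$, with budget $O_\epsilon(R)$ and memories $O_\epsilon(M_k)$.

Superpose the levels. The resulting distortion is at most

$$\bar\sigma^2e^{-4\omega_{\ell^*}}+\frac1{1-\delta}\sum_\ell\big(e^{-4\omega_{\ell-1}}-e^{-4\omega_\ell}\big)\Delta_\ell.$$

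For any $\rho\ge0$, the differences with $\omega_\ell>\rho$ sum to at most $e^{2\delta}e^{-2\rho}$. By (1) and the feasibility of each code's indicator, the distortion is at most

$$\delta D+\frac{e^{2\delta}}{1-\delta}D^*\le(1+\epsilon)D.\qquad∎$$
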